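\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator{\ex}{ex}
\DeclareMathOperator{\rk}{rank}

\title{When Is the Baseline Tight in Fair Division with Soft Conflicts?\\ An Answer for Large Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Indivisible goods are to be divided among $n$ agents with additive valuations, and each edge of a graph $G=(M,E)$ on the goods is violated if one agent receives both of its ends. Yoneda and Yoneda conjectured that some allocation that is envy-free up to one good (EF1) violates at most $|E|/n$ edges, and showed that a star can require this many. We ask which other graphs can.

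We answer this for every $n\ge2$ and every graph whose number of edges is sufficiently large in terms of $n$. Such a graph always has an EF1 allocation with at most $|E|/n$ violations. Valuations that force $|E|/n$ violations exist if and only if the graph is, apart from isolated vertices, complete bipartite with a side whose size is divisible by $n$. In particular, the conjecture holds for all sufficiently large graphs. The previous bound for constant $n\ge3$ was $|E|/n+O(|E|^{1-1/(2n-2)})$.

For graphs of any size and constant $n$, we obtain EF1 with at most $|E|/n-\Omega(\rk G)+O(1)$ violations, where $\rk G$ is the rank of the adjacency matrix. For constant $n$, all of these allocations can be computed in polynomial time.
\end{abstract}

\section{Introduction}

When a school forms its classes or a team shares out its jobs, the recipients should not envy one another, and certain pairs of students or jobs are better kept apart. Yoneda and Yoneda (2026) \cite{YY26} modeled this as \emph{fair division with soft conflicts}. The goods are the vertices of a graph $G=(M,E)$. All of them must be allocated to $n$ agents, the allocation must be \emph{envy-free up to one good (EF1)} \cite{LMM+04,Bud11}, and few edges should lie inside a bundle. Such edges are called \emph{violations}.

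A uniformly random allocation has $|E|/n$ violations in expectation. Yoneda and Yoneda took this number as the baseline and conjectured that, for additive valuations, some EF1 allocation always meets it. They proved this for two agents and for identical valuations. For any constant $n\ge3$, they obtained $|E|/n+O(|E|^{1-1/(2n-2)})$ violations.

\paragraph{The question.}
Without fairness, the baseline can be beaten on every graph that has an edge. With fairness this is no longer so. Take a star whose $n$ leaves have value $1$ and whose center has value $0$. EF1 gives one leaf to each agent, so the center meets a leaf wherever it goes \cite{YY26}. This example makes $|E|/n$ the right target, but it does not say whether the obstruction is common or rare. We therefore ask the following.

\begin{description}
\item[\textbf{Question.}] On which conflict graphs can the valuations force every EF1 allocation to have at least $|E|/n$ violations?
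\end{description}

\paragraph{Our contributions.}
Throughout, valuations are additive and nonnegative, and graphs are simple and unweighted. A \emph{biclique} is a complete bipartite graph $K_{a,b}$ with $a,b\ge1$, together with any number of isolated vertices. Our main result answers the question for large graphs.

\begin{theorem}\label{thm:main}
For every $n\ge2$ there is a number $E_0(n)$ such that the following holds for every graph $G$ with $|E|\ge E_0(n)$.
\begin{enumerate}
\item For all additive valuations, some EF1 allocation has at most $|E|/n$ violations.
\item Additive valuations under which every EF1 allocation has at least $|E|/n$ violations exist if and only if $G$ is a biclique with a side whose size is divisible by $n$.
\end{enumerate}
\end{theorem}

Part 1 is the conjecture of \cite{YY26} for large graphs. Our second result shows how far below the baseline one can go. It uses the rank of the adjacency matrix over the reals, which is $2$ for a biclique.

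\begin{theorem}\label{thm:rank}
For every $n\ge2$ there are constants $c_n>0$ and $b_n$ such that, for every graph $G$ and all additive valuations, some EF1 allocation has at most $|E|/n-c_n\rk G+b_n$ violations.
\end{theorem}

The linear dependence on the rank is best possible. The complete graph on $m\ge2$ vertices has rank $m$, and by convexity every allocation has at least $|E|/n-\frac{n-1}{2n}m$ violations. For constant $n$, the allocations in both theorems can be found in polynomial time.

We outline the proofs. A graph of large rank offers many directions in which the uniform fractional allocation can be improved without changing the value of any bundle. We move in these directions, round, and restore EF1 at a bounded cost. This gives Theorem~\ref{thm:rank}. On graphs of small rank, even a bounded cost is too much. However, a large graph of small rank has many goods with one common neighborhood, and we use them as \emph{coins}. If some agent values a good as much as many coins, we try to give one bundle more than its share of their neighbors and none of the coins. Otherwise the coins behave like money. We then partition the other goods at random and pay out coins by a rule under which adding a good to a bundle never increases its payment.

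Our results have two limitations. First, $E_0(n)$ is computable but very large, and for $n\ge3$ the conjecture remains open below it. Second, the allocations of \cite{YY26} are balanced and take linear or near-linear time to compute, and we claim neither property.

\paragraph{Related works.}
Our results connect to three lines of research.
\begin{enumerate}
\item Most work on conflicts forbids violations altogether \cite{HH22,EGI+26,MS26,Hav26}. Complete EF1 allocations then exist only under assumptions such as a small maximum degree. For soft conflicts, the bounds of \cite{YY26} are the best that we know of in the literature.
\item Edwards (1973) \cite{Edw73} showed that every graph has a bipartition with at most $|E|/2-\Omega(\sqrt{|E|})$ uncut edges. Stars rule out such a bound under EF1, and Theorem~\ref{thm:rank} is a substitute for it. Behind the theorem is the fact that a graph of large rank has many negative eigenvalues, which goes back to Torga\v{s}ev \cite{Tor85}. Ramsey's theorem was used to count nonpositive eigenvalues by Charles et al.\ \cite{CFJ+13}.
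\item Several of our tools come from earlier allocation algorithms. As in \cite{YY26}, we use the algorithm of Biswas and Barman (2018) \cite{BB18} and a pigeonhole choice of nearly equal vectors. Our rounding follows the pattern of Beck and Fiala \cite{BF81} and of pipage rounding \cite{AS04}. Dupr\'e la Tour and Igarashi (2026) \cite{DI26} also set aside a few valuable goods to turn a near-consensus partition into an EF1 allocation, with a different completion procedure. Our payments come from the extreme core prices of the assignment game \cite{SS71,Leo83}; see \cite{HS19} for removing envy with money.
\end{enumerate}

\section{Preliminaries}

\paragraph{Allocations.}
The agents are $N=\{1,\dots,n\}$ with $n\ge2$, and $M$ is a set of $m$ goods. Agent $i$ has a value $v_i(g)\ge0$ for each good $g$, and $v_i(B)=\sum_{g\in B}v_i(g)$. An \emph{allocation of} $U\subseteq M$ is a partition $\mathcal A=(A_1,\dots,A_n)$ of $U$ into possibly empty bundles. It is \emph{complete} if $U=M$. The allocations in Theorems~\ref{thm:main} and~\ref{thm:rank} are complete.

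Let $v_i^-(B)=\min_{g\in B}v_i(B\setminus\{g\})$, with $v_i^-(\emptyset)=0$. Note that $v_i^-(B\cup B')\le v_i^-(B)+v_i(B')$.

\begin{definition}[EF1 \cite{Bud11}]
An allocation is EF1 if $v_i(A_i)\ge v_i^-(A_j)$ for all $i,j\in N$.
\end{definition}

\paragraph{Excess.}
Let $E(U)$ be the set of edges inside $U$. The \emph{excess} of an allocation $\mathcal A$ of $U$ is
\[
\ex(\mathcal A)=\sum_{j=1}^n|E(A_j)|-\frac{|E(U)|}{n}.
\]
It does not depend on who owns which bundle. A complete allocation meets the baseline exactly when its excess is at most $0$.

\paragraph{Twins.}
Two goods are \emph{twins} if they have the same set of neighbors. This partitions $M$ into \emph{twin classes}. Each class is an independent set, and two classes are joined either completely or not at all.

\paragraph{Dealing.}
Agent $i$ \emph{envies} $j$ if $v_i(A_i)<v_i(A_j)$. By rotating bundles along envy cycles, we can make the envy relation acyclic without lowering anyone's value \cite{LMM+04}. The agents then have an \emph{envy order}, in which each agent precedes everyone she envies.

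To \emph{deal} a set $C$ of unallocated goods to a set $J$ of agents, we first remove the envy cycles within $J$. The agents of $J$ then take turns, cyclically in an envy order, each picking her favorite remaining good of $C$. Unless stated otherwise, $J=N$.

\begin{lemma}[\cite{LMM+04,BB18}]\label{lem:deal}
Removing envy cycles preserves EF1, and so does adding one good to an unenvied bundle. Dealing to $J$ preserves EF1 among the agents of $J$.
\end{lemma}

\section{Basic Facts}

We first observe that twins can be allocated for free in groups of $n$.

\begin{lemma}\label{lem:twins}
Dealing $n$ goods from one twin class does not change the excess.
\end{lemma}

\begin{proof}
Each bundle receives one of the goods. An already allocated neighbor of the class thus gains $n$ edges, of which exactly one is violated.
\end{proof}

This is enough to handle bicliques of every size. The second part below extends the star example of \cite{YY26}.

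\begin{proposition}\label{prop:biclique}
Let $G$ be a biclique with sides $P$ and $Q$.
\begin{enumerate}
\item For all additive valuations, there is a complete EF1 allocation with excess at most $0$. Its excess is negative if $n$ divides neither $|P|$ nor $|Q|$. If $|P|<n$, it puts the goods of $P$ in distinct bundles.
\item If $n$ divides $|P|$, there are identical additive valuations under which every complete EF1 allocation has excess $0$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $\alpha=|P|\bmod n$ and $\beta=|Q|\bmod n$. Give $\alpha$ goods of $P$ and $\min(\beta,n-\alpha)$ goods of $Q$ to distinct agents. Then deal $\max(0,\alpha+\beta-n)$ further goods of $Q$, each of which creates at most one violation. The excess is now at most
\[
\max(0,\alpha+\beta-n)-\frac{\alpha\beta}{n}=-\frac{\min\{\alpha\beta,\,(n-\alpha)(n-\beta)\}}{n}.
\]
Deal the rest of $P$ and $Q$ in groups of $n$ twins, and finally deal the isolated goods. Lemmas~\ref{lem:deal} and~\ref{lem:twins} give part 1.

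For part 2, let the goods of $P$ have value $1$ and all other goods value $0$. EF1 forces $|P|/n$ goods of $P$ into each bundle. Every good of $Q$ is then in exactly $|P|/n$ violations.
\end{proof}

\section{Graphs of Large Rank}

In this section we prove Theorem~\ref{thm:rank}. We write $W$ for the adjacency matrix of the graph under discussion. A \emph{weight} is a real vector indexed by the goods.

By Ramsey's theorem, there is a number $\rho(k)$ such that any $\rho(k)$ vertices contain a clique or an independent set of size $k+2$. If a vector $y$ is supported on such a set and its entries sum to zero, then $y^{\top}Wy$ equals $-\|y\|_2^2$ or $0$. Hence:
\begin{equation}\label{eq:ramsey}
\text{any $\rho(k)$ vertices support a $(k+1)$-dimensional space on which $y^{\top}Wy\le0$.}
\end{equation}

\subsection{Moving Below the Baseline}

\begin{lemma}\label{lem:direction}
For every $k$ there is $\gamma_k>0$ with the following property. For every graph $G$ and any $k$ weights, some $y\in[-1,1]^M$ is orthogonal to these weights and satisfies $y^{\top}Wy\le-\gamma_k(\rk G-\rho(k))$.
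\end{lemma}

\begin{proof}
Let $\rho=\rho(k)$. We claim that a symmetric matrix of rank at least $\rho$ has a nonsingular principal submatrix of order $\rho$ or $\rho+1$. Consider a nonsingular principal submatrix, possibly empty, whose order is less than the rank. Its Schur complement is symmetric and nonzero, so it has a nonsingular principal submatrix of order $1$ or $2$. We can thus enlarge the submatrix by one or two indices and keep it nonsingular. Repeating this proves the claim.

While the graph has rank at least $\rho$, choose the vertex set of such a submatrix and delete it. Each deletion lowers the rank by at most $2(\rho+1)$. We obtain disjoint sets $U_1,\dots,U_t$ with $t\ge(\rk G-\rho)/(2\rho+2)$.

The quadratic form of $G[U_\ell]$ is nondegenerate, so by \eqref{eq:ramsey} it has at least $k+1$ negative eigenvalues. Diagonalizing over the rationals, we fix a $(k+1)$-dimensional subspace with a rational basis on which the form is negative definite. Only finitely many graphs can occur as $G[U_\ell]$. Hence there is $\gamma>0$, depending only on $k$, such that $y^{\top}Wy\le-\gamma\|y\|_\infty^2$ on each fixed subspace.

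The subspace for $U_\ell$ contains a vector $y_\ell$ with $\|y_\ell\|_\infty=1$ that is orthogonal to the $k$ weights. Choose the signs of $y_1,y_2,\dots$ in turn so that $(y_1+\dots+y_{\ell-1})^{\top}Wy_\ell\le0$. Then $y=y_1+\dots+y_t$ satisfies $y^{\top}Wy\le-\gamma t$.
\end{proof}

\subsection{Rounding}

A \emph{fractional allocation} $x$ gives each good $g$ shares $x_{g,1},\dots,x_{g,n}\ge0$ with sum $1$. A good is \emph{split} if at least two of its shares are positive. For a weight $w$, the weight of bundle $j$ is $\sum_g w_gx_{g,j}$. We extend the number of violations to fractional allocations by
\[
\Phi(x)=\sum_{\{g,g'\}\in E}\ \sum_{j=1}^n x_{g,j}\,x_{g',j}.
\]

\begin{lemma}\label{lem:round}
Let $f(k)=n^2\rho(k)$. Given a fractional allocation and $k$ weights, we can change the shares of the split goods so that at most $f(k)$ goods remain split, $\Phi$ does not increase, and every bundle keeps all $k$ of its weights.
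\end{lemma}

\begin{proof}
Suppose that more than $f(k)$ goods are split. Then there are two bundles $j\ne j'$ and $\rho(k)$ goods with positive shares in both. By \eqref{eq:ramsey}, these goods support a vector $y\ne0$ that is orthogonal to the weights and has $y^{\top}Wy\le0$.

Add $ty_g$ to $x_{g,j}$ and subtract it from $x_{g,j'}$, for every $g$. This preserves the weights. The values of $t$ that keep all shares nonnegative form a compact interval with $0$ in its interior. On this interval, $\Phi$ is a polynomial in $t$ of degree at most two, in which $t^2$ has coefficient $y^{\top}Wy$. It is therefore concave, and at some endpoint it is no larger than at $t=0$.

Move to that endpoint. A positive share becomes zero, and no zero share becomes positive. The process thus ends within $nm$ steps.
\end{proof}

\subsection{Restoring EF1}

After rounding, the envy is bounded by the value of a few goods. We remove it with a reserve that is chosen in advance.

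\begin{lemma}\label{lem:repair}
Let $\lambda\ge1$ be an integer and $m>\lambda n^4$. Let each agent $i$ in turn reserve a set $R_i$ of her $\lambda n^3$ favorite remaining goods. Put $R=R_1\cup\dots\cup R_n$ and $\tau_i=\max_{g\notin R}v_i(g)$. Suppose that an allocation $(B_1,\dots,B_n)$ of $M\setminus R$ satisfies $v_i(B_j)-v_i(B_i)\le\lambda\tau_i$ for all $i,j$. Then adding the goods of $R$ and permuting the bundles suitably gives a complete EF1 allocation.
\end{lemma}

\begin{proof}
A bundle keeps its identity when it grows or changes owner. Call a pair of an agent $i$ and a bundle $B$ \emph{bad} if $i$ values her own bundle below $v_i^-(B)$. We repeat the following step. Remove the envy cycles. If a bad pair $(i,B)$ remains, take an envy order, and let each agent up to and including $i$ pick her favorite unallocated good.

Removing cycles increases no agent's envy toward any bundle. Consider the effect of the picks on an agent $i'$ and a bundle $B'$. If $i'$ did not envy $B'$, the pair is not bad afterward, because $B'$ gains at most one good. If she did, then either $B'$ gains nothing, or she picks before its owner and obtains a good that she likes at least as much. Hence no new bad pair appears, and the envy in a bad pair never grows.

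In the step for $(i,B)$, the bundle $B$ gains nothing. Agent $i$ gains at least $\tau_i$, provided that $R_i$ is not exhausted. Under this proviso, each pair is treated at most $\lambda$ times. At most $n(n-1)$ pairs are bad initially, and a step uses at most $n$ goods. So fewer than $\lambda n^3$ goods are used, and no $R_i$ is ever exhausted.

When no bad pair remains, the allocation is EF1. We finish by dealing the rest of $R$.
\end{proof}

\subsection{The Algorithm}

We do not control where the reserved goods go, so we spread the neighbors of each of them evenly. The size of the reserve depends on the rounding error in the valuations. To keep that error independent of the reserve, we round in stages.

\begin{proof}[Proof of Theorem~\ref{thm:rank}]
Let $\lambda=2f(n)$, $K=\lambda n^4$ and $k=n+K$. If $m\le K$, any EF1 allocation will do once $b_n$ is large enough. Otherwise choose $R$ as in Lemma~\ref{lem:repair}, so that $|R|=K$, and let $M'=M\setminus R$. The graph $G[M']$ has rank at least $\rk G-2K$.

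We use $k$ weights on $M'$: the $n$ valuations and, for each $g\in R$, the indicator vector of its neighbors. Apply Lemma~\ref{lem:direction} to $G[M']$ and these weights to obtain $y$, and put
\[
x_{g,1}=\frac{1+y_g}{n},\qquad x_{g,2}=\frac{1-y_g}{n},\qquad x_{g,j}=\frac1n\quad(j\ge3).
\]
Every bundle has exactly a $1/n$ fraction of each weight, and $\Phi(x)=|E(M')|/n+y^{\top}Wy/n^2$. We round $x$ in three stages, none of which increases $\Phi$.
\begin{enumerate}
\item Apply Lemma~\ref{lem:round} with all $k$ weights. At most $f(k)$ goods remain split.
\item Apply it again with only the $n$ valuations. At most $f(n)$ goods remain split.
\item Assign these goods one at a time to a bundle that minimizes $\Phi$. This does not increase $\Phi$, which is affine in the shares of any one good.
\end{enumerate}

Let $(B_1,\dots,B_n)$ be the result. Only stage 3 changes the values of the bundles, so $v_i(B_j)-v_i(B_i)\le2f(n)\tau_i$. Lemma~\ref{lem:repair} now gives a complete EF1 allocation.

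Stages 2 and 3 together touch at most $f(k)$ goods. Hence a good of $R$ with $d$ neighbors in $M'$ has at most $d/n+f(k)$ neighbors in each $B_j$. There are at most $K^2$ edges inside $R$. The final excess is therefore at most
\[
-\frac{\gamma_k}{n^2}\bigl(\rk G-2K-\rho(k)\bigr)+Kf(k)+K^2,
\]
where $k$ and $K$ depend only on $n$.
\end{proof}

\section{Graphs of Small Rank}

A graph of small rank has few twin classes, and if it has many edges, then some class of non-isolated goods is large. Most of this section is devoted to the following statement.

\begin{proposition}\label{prop:small}
For all $n\ge2$ and $q\ge1$ there is a number $\sigma(n,q)$ with the following property. Suppose that $G$ is not a biclique, has at most $q$ twin classes, and has a class $S$ of at least $\sigma(n,q)$ non-isolated goods. Then, for all additive valuations, some complete EF1 allocation has negative excess.
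\end{proposition}

We fix such an instance and use the constants
\begin{gather*}
h=nq,\qquad \Lambda=n(n-1)(h^2+nh),\qquad D=\Lambda(3n^2)^{nh+1},\qquad L=hD+1,\\
\sigma(n,q)=n+nD+(n+1)nL\,(2nLD)^n.
\end{gather*}

\subsection{The Strategy: Twins as Coins}

A \emph{core} is a set $H$ that contains between $1$ and $n$ goods of each twin class, this number being congruent to the size of the class modulo $n$. Thus $|H|\le h$. Given a core, we call the goods of $S\setminus H$ \emph{coins}. Let $Z$ be the set of goods of $H$ that are adjacent to $S$. It is nonempty because $H$ meets every class.

Let $\mathcal A$ allocate $H$ and some coins. Suppose that bundle $j$ has $z_j$ goods of $Z$ and $s_j$ coins, and let $\mathcal X$ be the restriction of $\mathcal A$ to $H$. Then
\begin{equation}\label{eq:coins}
\ex(\mathcal A)=\ex(\mathcal X)+\sum_{j=1}^n\Bigl(z_j-\frac{|Z|}{n}\Bigr)s_j.
\end{equation}
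We call $\mathcal A$ \emph{successful} if it is EF1, its excess is negative, and its number of coins is divisible by $n$. The remaining goods can then be dealt in groups of $n$ twins. By Lemma~\ref{lem:twins}, it suffices to find a successful allocation for some core.

Every core has at least one of the following three \emph{defects}:
\begin{enumerate}
\item[(a)] an edge inside $H\setminus Z$;
\item[(b)] an edge inside $Z$;
\item[(c)] a good $o\in H\setminus Z$ that is adjacent to some but not all goods of $Z$.
\end{enumerate}
Indeed, otherwise $G[H]$ is a biclique with side $Z$. As $H$ meets every twin class, $G$ would be a biclique too. The next lemma turns a defect into a strict gain.

\begin{lemma}\label{lem:lottery}
Suppose that $|Z|\ge n$ or that defect (a) is present. Then $Z$ can be divided into \emph{blocks} of size $n$ and fewer than $n$ \emph{free} goods so that some random allocation $\mathcal X$ of $H$ has these properties:
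\begin{itemize}
\item the goods of each block always lie in distinct bundles;
\item the bundle of each free good is uniform and independent of the placement of all other goods;
\item $\mathbb E[\ex(\mathcal X)]<0$.
\end{itemize}
\end{lemma}

\begin{proof}
Place each block by a uniformly random bijection and every other good uniformly at random, all independently. Each edge is violated with probability at most $1/n$. We make one adjustment.

Under (a), send the two ends of the edge to a uniformly random ordered pair of distinct bundles. Otherwise $|Z|\ge n$, so there is a block. Under (b), put both ends of the edge into one block. Under (c), put a neighbor and a non-neighbor of $o$ into one block, and always place $o$ with the non-neighbor.

In each case one edge is never violated, and no edge is violated with probability above $1/n$.
\end{proof}

Call a good $g\in M$ \emph{expensive} if some agent values it at least as much as some set of $D$ goods from $S\setminus\{g\}$. We distinguish whether such a good exists.

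\subsection{With an Expensive Good: One Agent Takes No Coins}

\begin{lemma}\label{lem:expensive}
If some good is expensive, then there is a successful allocation.
\end{lemma}

\begin{proof}
Let $v_{i^*}(g^*)\ge v_{i^*}(C_0)$, where $C_0\subseteq S\setminus\{g^*\}$ and $|C_0|=D$. Since $|S|\ge D+n$, we can choose a core $H$ that contains $g^*$ and avoids $C_0$.

\medskip\noindent\emph{Step 1: choosing a scale.}
We construct sets $C_0\supset C_1\supset\dots\supset C_{nh+1}$ with $|C_t|=\Lambda(3n^2)^{nh+1-t}$. Given $C_t$ of size $3n^2b$, each agent marks her $2nb$ favorite goods in it. Let $C_{t+1}$ consist of $b$ goods that nobody marked.

Suppose that $C_t$ is dealt to a set of agents that includes $i$. At each of her first $2b$ turns, a good that she marked is still available. She therefore gains at least $2v_i(C_{t+1})$.

For each of the at most $nh$ pairs $(i,g)\in N\times H$, at most one $t$ satisfies $v_i(C_{t+1})\le v_i(g)<v_i(C_t)$. Choose $t\in\{0,\dots,nh\}$ for which no pair does, and put $C=C_t$ and $\varepsilon_i=v_i(C_{t+1})$. Then each $g\in H$ is either \emph{large for $i$}, meaning $v_i(g)\ge v_i(C)$, or \emph{small for $i$}, meaning $v_i(g)<\varepsilon_i$. The good $g^*$ is large for $i^*$.

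\medskip\noindent\emph{Step 2: a sufficient configuration.}
Suppose that an allocation $\mathcal A$ of a subset of $H$ and an agent $u$ satisfy the following, where $Z_{\mathrm{rest}}$ is the unallocated part of $Z$:
\begin{enumerate}
\item[(P1)] the allocation is EF1 among the agents other than $u$;
\item[(P2)] $v_i(A_i)+2\varepsilon_i\ge v_i^-(A_u)$ for all $i\ne u$;
\item[(P3)] $v_u(A_u)\ge v_u^-(A_j)+v_u(C)$ for all $j\ne u$;
\item[(P4)] $|A_u\cap Z|+\lfloor|Z_{\mathrm{rest}}|/n\rfloor>|Z|/n$.
\end{enumerate}
Deal $C$ to $N\setminus\{u\}$. These agents remain EF1 among themselves by (P1). Each of them gains at least $2\varepsilon_i$, so they are EF1 toward $u$ by (P2). Agent $u$ is EF1 toward them by (P3). The whole allocation is thus EF1.

Next, deal $Z_{\mathrm{rest}}$ to all agents, and then the rest of $H$. By (P4), the bundle that grew from $A_u$ has at least $(|Z|+1)/n$ goods of $Z$. It has no coins, while every other bundle has $s=|C|/(n-1)\ge n(h^2+nh)$ coins. The sum in \eqref{eq:coins} is therefore at most $-s/n\le-(h^2+nh)$, and the first term in \eqref{eq:coins} is less than $h^2$.

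Finally, deal fewer than $n$ further coins to make their number divisible by $n$. They exist because $n$ divides $|S\setminus H|$. They raise the excess by at most $nh$, so the result is successful.

\medskip\noindent\emph{Step 3: finding the configuration.}
Let $r\in\{1,\dots,n\}$ be congruent to $|Z|$ modulo $n$. There are four cases. In the first three, we allocate exactly $r$ goods of $Z$ and give more than $r/n$ of them to $u$. Moreover, $u$ holds a good that is large for her, and every other agent holds at most one good. These facts imply (P1), (P3) and (P4), so only (P2) needs to be checked.

\emph{Case 1: every good of $Z$ is small for everyone.}
Then $g^*\notin Z$. Give $g^*$ and $\min(2,r)$ goods of $Z$ to $u=i^*$. Give $r-\min(2,r)$ more goods of $Z$ to distinct other agents. Removing $g^*$ from $A_u$ leaves at most two small goods, so (P2) holds.

\emph{Case 2: some good of $Z$ is large for some agent $u$, and $r<n$.}
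Give that good to $u$, and give $r-1$ more goods of $Z$ to distinct other agents. Since $A_u$ is a singleton, (P2) holds.

\emph{Case 3: $r=n$, some good of $Z$ is large for someone, and some $z\in Z$ is small for some agent $a$.}
Choose a set $Z'\subseteq Z$ of $n$ goods that contains these one or two goods. Call an agent \emph{eligible} if she has no good yet and some remaining good of $Z'$ is large for her. As long as there is an eligible agent, let one take her favorite remaining good of $Z'$. We choose $a$ only when nobody else is eligible. At least one agent picks.

Suppose that not everyone picks. Let $u$ be an agent who did, and add a remaining good $e$ to her bundle. Give the other remaining goods of $Z'$ to distinct agents who did not pick. Every agent who picked likes her own good at least as much as $e$, and $e$ is small for all the others. So (P2) holds.

Suppose instead that everyone picks. An ineligible agent never becomes eligible, so $a$ picks last. Her good $e$ is large for her, and hence $e\ne z$. Let $u$ be the holder of $z$, and move $e$ to her bundle, so that $A_u=\{z,e\}$. For $a$, removing $e$ leaves a small good. Every other agent likes her own good at least as much as $e$. So (P2) holds again.

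\emph{Case 4: $r=n$, and every good of $Z$ is large for everyone.}
By Lemma~\ref{lem:lottery}, there is a partition $\mathcal X=(X_1,\dots,X_n)$ of $H$ with negative excess and with $|Z|/n\ge1$ goods of $Z$ in each part. Write each $X_j$ as a list that ends with a good of $Z$.

Start with $n$ empty bundles, and attach list $j$ to bundle $j$. A list follows its bundle when the owner changes. Repeatedly remove the envy cycles, choose an unenvied bundle, and move the next good of its list into it. This preserves EF1. If all lists are used up, we have an EF1 allocation with the bundles of $\mathcal X$, which is successful with no coins.

Otherwise, at some point the chosen bundle has an empty list while another list is nonempty. Let $u$ be the owner of the chosen bundle, and give her the last good of the other list. This good lies in $Z$. The allocation is still EF1, which gives (P1) and (P2). Agent $u$ was EF1 toward everyone and has now gained at least $v_u(C)$, which gives (P3). She holds $|Z|/n+1$ goods of $Z$, which gives (P4).
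\end{proof}

\subsection{Without an Expensive Good: Monotone Payments}

\begin{lemma}\label{lem:money}
Suppose that no good is expensive, and let $H$ be a core. To every partition $\mathcal X=(X_1,\dots,X_n)$ of a subset of $H$ we can assign positive integers $s_1(\mathcal X),\dots,s_n(\mathcal X)$ with sum $nL$ so that:
\begin{enumerate}
\item adding $s_j(\mathcal X)$ suitable coins to each $X_j$ and assigning the bundles suitably gives an EF1 allocation;
\item adding an unallocated good of $H$ to $X_j$ does not increase $s_j$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: nearly equal coins.}
Let $D_i$ consist of the $D$ goods of $S$ that agent $i$ values least. Every good outside $D_i$ is worth less than $v_i(D_i)$ to her, so $v_i(D_i)>0$. Scale $v_i$ so that the best good of $D_i$ has value $1$. Then every good is worth at most $D$, and every good of $S\setminus D_i$ is worth at least $1$.

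The value vectors of the coins outside $D_1\cup\dots\cup D_n$ lie in $[1,D]^n$. This cube is covered by $(2nLD)^n$ cubes of side $\eta=1/(2nL)$. By the choice of $\sigma(n,q)$, one of them contains the vectors of $(n+1)nL$ coins. From these coins, let each agent $i$ in turn set aside a set $P_i$ of her $nL$ favorite remaining ones. Let $P_0$ be the last $nL$ coins.

Divide $v_i$ by $\max_{g\in P_0}v_i(g)$, which is at least $1$. All goods are still worth at most $D$. Agent $i$ now values each chosen coin within $\eta$ of $1$. She values each coin of $P_i$ at $1$ or more, and each coin of $P_0$ at $1$ or less.

\medskip\noindent\emph{Step 2: real payments.}
Let $p_j$ be the maximum total value of a matching of the $n-1$ bundles other than $X_j$ to distinct agents. Then $0\le p_j\le hD<L$. Assign all $n$ bundles by a matching of maximum total value $p^*$, and number the agents so that $i$ receives $X_i$. We claim that
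\begin{equation}\label{eq:ef}
v_i(X_i)+p_i\ge v_i(X_j)+p_j\qquad\text{for all }i\ne j.
\end{equation}
Form a bipartite multigraph from the matching that defines $p_j$, the edge $(i,X_j)$, and the edges $(k,X_k)$ for $k\ne i$. Its total value is $p_j+v_i(X_j)+p^*-v_i(X_i)$. Every agent has degree at most $2$, the bundle $X_i$ has degree $1$, and every other bundle has degree $2$. The multigraph therefore splits into two matchings. One covers all bundles, and the other covers all but $X_i$. Its total value is thus at most $p^*+p_i$, which proves \eqref{eq:ef}.

\medskip\noindent\emph{Step 3: integer payments.}
Order the pairs $(j,\ell)$ with $j\in\{1,\dots,n\}$ and $\ell\in\{0,1,2,\dots\}$ by decreasing $p_j-\ell$, breaking ties in favor of smaller $j$. Let $s_j$ be the number of pairs with index $j$ among the first $nL$ pairs.

Adding a good to $X_j$ leaves $p_j$ unchanged and lowers no other $p_k$. So no pair with index $j$ moves earlier in the order, which proves property 2.

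If $s_j=0$, then some $s_k$ exceeds $L$, and so $p_k-L\ge p_j\ge0$. This is impossible, and hence every $s_j$ is positive. The pair $(j,s_j-1)$ is selected and the pair $(i,s_i)$ is not. For the numbers $\delta_j=s_j-p_j$, this means that $\delta_j-\delta_i\le1$ for all $i,j$. By \eqref{eq:ef},
\begin{equation}\label{eq:margin}
\bigl(v_i(X_i)+s_i\bigr)-\bigl(v_i(X_j)+s_j-1\bigr)\ \ge\ 1-(\delta_j-\delta_i)\ \ge\ 0.
\end{equation}

\medskip\noindent\emph{Step 4: choosing the coins.}
Call agent $i$ \emph{low} if $\delta_i<\min_k\delta_k+1/2$, and \emph{high} otherwise. A low agent $i$ receives her $s_i$ coins from $P_i$. The high agents receive theirs from $P_0$. We compare the bundle of $i$ with the bundle of $j$ less one coin.

If $\delta_j-\delta_i\le1/2$, the left side of \eqref{eq:margin} is at least $1/2$. Using the true values of the coins changes it by at most $nL\eta=1/2$. If $\delta_j-\delta_i>1/2$, then $i$ is low and $j$ is high. Agent $i$ then values each of her coins at $1$ or more and each coin of $j$ at $1$ or less. In both cases the difference stays nonnegative, which proves property 1.
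\end{proof}

\begin{lemma}\label{lem:cheap}
If no good is expensive, then there is a successful allocation.
\end{lemma}

\begin{proof}
Fix a core $H$. For a partition $\mathcal X$ of $H$, let $j(z)$ be the index of the part that contains $z$. By \eqref{eq:coins}, the EF1 allocation of Lemma~\ref{lem:money} has excess
\[
F(\mathcal X)=\ex(\mathcal X)+\sum_{z\in Z}\bigl(s_{j(z)}(\mathcal X)-L\bigr).
\]
It uses $nL$ coins, so it is successful whenever $F(\mathcal X)<0$.

Suppose that $\mathcal X$ is random, and that $z$ is placed uniformly and independently of the partition $\mathcal X'$ of $H\setminus\{z\}$. Property 2 of Lemma~\ref{lem:money} gives
\begin{equation}\label{eq:free}
\mathbb E\bigl[s_{j(z)}(\mathcal X)\mid\mathcal X'\bigr]\le\frac1n\sum_{j=1}^ns_j(\mathcal X')=L.
\end{equation}

If $|Z|\ge n$ or defect (a) is present, take the random partition of Lemma~\ref{lem:lottery}. Each block contributes exactly $0$ to the sum in $F$. By \eqref{eq:free}, each free good contributes at most $0$ in expectation. Hence $\mathbb E[F]<0$, and we are done.

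Assume from now on that $|Z|<n$ and that (a) is absent. Suppose that (c) is present, so that some $o\in H\setminus Z$ has $d$ neighbors in $Z$, where $0<d<|Z|$. If all goods of $H$ are placed uniformly and independently, then $\mathbb E[F]\le0$ by \eqref{eq:free}. Every partition has positive probability, so it suffices to show that $F$ is not constant. Let $\mathcal X$ put all of $H$ in the first part, and obtain $\mathcal Y$ by moving $o$ to the second part. Then
\[
F(\mathcal X)-F(\mathcal Y)=d+|Z|\bigl(s_1(\mathcal X)-s_1(\mathcal Y)\bigr).
\]
This is not divisible by $|Z|$, so it is nonzero.

It remains to consider the case in which (b) is the only defect. Deleting the edges inside $Z$ then turns $G[H]$ into a biclique with side $Z$. Since $|Z|<n$, Proposition~\ref{prop:biclique} gives an EF1 allocation of $H$ that separates the goods of $Z$ and has excess at most $0$ in this biclique. None of the deleted edges is violated, so its excess in $G$ is negative. It is successful with no coins.
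\end{proof}

Lemmas~\ref{lem:expensive} and~\ref{lem:cheap} together prove Proposition~\ref{prop:small}.

\subsection{Proof of the Main Theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $r_0=\lceil b_n/c_n\rceil$, $q=2^{r_0}$ and $E_0(n)=(q\,\sigma(n,q))^2$. For bicliques, both parts follow from Proposition~\ref{prop:biclique}. Let $G$ be any other graph with $|E|\ge E_0(n)$. We show that all additive valuations admit a complete EF1 allocation with negative excess.

If $\rk G>r_0$, this follows from Theorem~\ref{thm:rank}. Otherwise at most $r_0$ columns span the column space of the adjacency matrix. Each row is determined by its entries in these columns, so there are at most $q$ twin classes. At least $\sqrt{|E|}\ge q\,\sigma(n,q)$ goods are non-isolated. Some twin class therefore has at least $\sigma(n,q)$ non-isolated goods, and Proposition~\ref{prop:small} applies.
\end{proof}

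\subsection{Implementation}

\begin{proposition}
For constant $n$ and rational valuations, the allocations in Theorem~\ref{thm:rank} and in part 1 of Theorem~\ref{thm:main} can be computed in polynomial time. The latter has fewer than $|E|/n$ violations unless $G$ is one of the bicliques in part 2.
\end{proposition}

\begin{proof}
Dealing, Proposition~\ref{prop:biclique} and Lemma~\ref{lem:repair} are polynomial-time procedures. In Lemma~\ref{lem:direction}, the sets $U_\ell$ have constant size and can be found by enumeration, and each $y_\ell$ is found by solving a linear system of constant size.

Lemma~\ref{lem:round} takes at most $nm$ steps. In each step, we can take $y$ to be an integer vector whose length in bits is polynomial in the input size. The common denominator of the shares is then multiplied by at most one entry of $y$. All numbers thus keep polynomial length.

In the case of Proposition~\ref{prop:small}, keep between $\sigma(n,q)$ and $\sigma(n,q)+n-1$ goods of $S$, and between $1$ and $n$ goods of every other class. Choose these numbers to preserve the class sizes modulo $n$. The reduced instance has constant size and still satisfies the hypotheses of the proposition. We find an EF1 allocation of it with negative excess by enumeration, and complete it by Lemma~\ref{lem:twins}.
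\end{proof}

\section{Conclusion}

For a fixed number of agents with additive valuations, EF1 is compatible with the baseline $|E|/n$ on every sufficiently large graph. Among these graphs, the valuations can force the baseline only on bicliques with a side whose size is divisible by $n$.

For each $n$, this leaves a finite problem. Isolated goods can be dealt last, so the conjecture of \cite{YY26} only has to be checked on graphs with fewer than $E_0(n)$ edges and no isolated vertices. For each such graph, the existence of a counterexample is a finite Boolean combination of linear inequalities in the values, and is therefore decidable. Our threshold is far too large for this check to be practical, and we do not know whether any threshold is needed.

\begin{description}
\item[\textbf{Problem.}] Does Theorem~\ref{thm:main} hold with $E_0(n)=1$?
\end{description}

Our proofs also leave open the version with arbitrary edge weights. Both the use of Ramsey's theorem and the bound on the number of twin classes rely on the adjacency matrix having few distinct entries.

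\begin{thebibliography}{99}

\bibitem{AS04} A.~A. Ageev and M.~I. Sviridenko. Pipage rounding: A new method of constructing algorithms with proven performance guarantee. \emph{Journal of Combinatorial Optimization}, 8, 2004.

\bibitem{BF81} J.~Beck and T.~Fiala. ``Integer-making'' theorems. \emph{Discrete Applied Mathematics}, 3, 1981.

\bibitem{BB18} A.~Biswas and S.~Barman. Fair division under cardinality constraints. In \emph{IJCAI}, 2018.

\bibitem{Bud11} E.~Budish. The combinatorial assignment problem: Approximate competitive equilibrium from equal incomes. \emph{Journal of Political Economy}, 119, 2011.

\bibitem{CFJ+13} Z.~B. Charles, M.~Farber, C.~R. Johnson, and L.~Kennedy-Shaffer. Nonpositive eigenvalues of the adjacency matrix and lower bounds for Laplacian eigenvalues. \emph{Discrete Mathematics}, 313, 2013.

\bibitem{DI26} M.~Dupr\'e la Tour and A.~Igarashi. Computing EF1 allocations with few value queries. arXiv:2611.22376, 2026.

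\bibitem{Edw73} C.~S. Edwards. Some extremal properties of bipartite subgraphs. \emph{Canadian Journal of Mathematics}, 25, 1973.

\bibitem{EGI+26} S.~Equbal, R.~Gurjar, A.~Igarashi, Y.~Kumar, P.~Manurangsi, S.~Nath, R.~Saxena, R.~Vaish, and H.~Yoneda. Fair allocation under conflict constraints. arXiv:2605.09930, 2026.

\bibitem{HS19} D.~Halpern and N.~Shah. Fair division with subsidy. In \emph{SAGT}, 2019.

\bibitem{Hav26} I.~Haviv. Fair allocation under conflict constraints via strong colorability. arXiv:2607.01059, 2026.

\bibitem{HH22} H.~Hummel and M.~L. Hetland. Fair allocation of conflicting items. \emph{Autonomous Agents and Multi-Agent Systems}, 36, 2022.

\bibitem{Leo83} H.~B. Leonard. Elicitation of honest preferences for the assignment of individuals to positions. \emph{Journal of Political Economy}, 91, 1983.

\bibitem{LMM+04} R.~J. Lipton, E.~Markakis, E.~Mossel, and A.~Saberi. On approximately fair allocations of indivisible goods. In \emph{EC}, 2004.

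\bibitem{MS26} E.~Markakis and M.~Samaris. Leveraging matchings in constrained fair division with a conflict graph. arXiv:2606.13083, 2026.

\bibitem{SS71} L.~S. Shapley and M.~Shubik. The assignment game I: The core. \emph{International Journal of Game Theory}, 1, 1971.

\bibitem{Tor85} A.~Torga\v{s}ev. On graphs with a fixed number of negative eigenvalues. \emph{Discrete Mathematics}, 57, 1985.

\bibitem{YY26} H.~Yoneda and M.~Yoneda. Fair division with soft conflicts. arXiv:2602.20929, 2026.

\end{thebibliography}

\end{document}
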